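# On far pairs and edge-disjoint paths in simple directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi and Leighton proved that the greedy algorithm for edge-disjoint paths has approximation factor $O(n^{3/4})$ in simple directed graphs. We prove this by counting incidences between paths and vertices, without constructing a multicut. We also shorten the proofs of their two theorems on cutting far pairs by vertices. Finally, by a separate and longer argument, we show that $O(n^2/l^2)$ edges separate all pairs at distance at least $l$ in a simple directed graph when $l>2\sqrt n$. This lowers the greedy factor to $O(n^{2/3})$.

Hajiaghayi and Leighton [7] asked how many vertices must be deleted from an $n$-vertex directed graph to separate all pairs at distance at least $l$. They tied this number to the max-flow min-cut ratio and bounded it by $O(n^2/l^2)$. The bound is also implicit in work of Gupta [6], and Bodwin and Samborska [1] recently improved it to $(n/l)^{3/2}n^{o(1)}$.

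The main application in [7] is to the *edge-disjoint paths* problem (EDP), which asks us to route as many given source-sink pairs as possible along edge-disjoint paths. For simple directed graphs, Chekuri and Khanna [2] showed that the greedy algorithm has factor $O(n^{4/5})$. This was reduced to $O(n^{3/4})$ in [7], and to $O((n\log n)^{2/3})$ by Varadarajan and Venkataraman [8]. These analyses bound the number of edge-disjoint paths between far pairs by building an edge cut that separates all such pairs. The cut in [7] is built in rounds. Each round prunes the graph, cuts in the middle third of a breadth-first search, and charges the cost to the vertex pairs that become disconnected.

Our main point is that the $O(n^{3/4})$ bound needs none of this. On a path joining a far pair, at least $l/2$ vertices are at distance at least $l/2$ from the sink. By the layer argument of Even and Tarjan [4], one vertex can play this role on only $O(n^2/l^2)$ edge-disjoint paths. So there are $O(n^3/l^3)$ paths. The idea of averaging long paths over the vertices they visit was used for EDP in undirected and acyclic graphs by Chekuri, Khanna and Shepherd [3].

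Section 1 proves the three principal theorems of [7], under their original numbers and independently of one another. The new argument is the proof of Theorem 1.3; the other two proofs streamline known ideas. Sections 2 and 3 are supplements on edge cuts and are not used in Section 1.

## 1 Cutting and counting far paths

Throughout, $G=(V,E)$ is a directed graph on $n$ vertices that is *simple*: it has no loops or parallel edges, although opposite edges are allowed. We write $d(u,v)$ for distance in $G$, and $l$ is a positive integer. A pair $(s,t)$ is *far* if $d(s,t)\ge l$, and a *far path* is any path joining a far pair. The *Cutting Far Pairs* problem (CFP) asks for a smallest vertex set that meets every far path.

We repeatedly use the fact that distances cannot skip values. Along an edge, $d(v,\cdot)$ rises by at most one and $d(\cdot,t)$ falls by at most one. In particular, a walk from distance $a$ to distance $b>a$, both measured from $v$, contains an edge from distance $i-1$ to distance $i$ for every $a<i\le b$.

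For pairs $(s_1,t_1),\dots,(s_k,t_k)$, a *multicut* is a vertex set, possibly containing terminals, that meets every $s_i$–$t_i$ path. The relaxation of the minimum multicut problem is

$$F=\min\Big\{\sum_{v\in V}x_v \;:\; x\ge0,\ \ \sum_{v\in P}x_v\ge1\text{ for every $i$ and every $s_i$–$t_i$ path }P\Big\}.\tag{1}$$

By duality, its integrality gap is the max-flow min-cut ratio for unit vertex capacities.

The first theorem compares this gap with CFP. We subdivide vertices as in [7]. Giving each vertex at least one copy removes the need to bypass vertices of weight zero or to move terminals.

**Theorem 1.1.** *(a) If a family of graphs has CFP optimum $\Omega((n/l)^{1+\alpha})$ with $l=O(n^{1-\epsilon})$, where $\alpha,\epsilon>0$, then the integrality gap of (1) is $\Omega(n^{\epsilon\alpha})$.*

*(b) If $g$ is nondecreasing and the CFP optimum is at most $(n/l)\,g(n)$ for all graphs and all $l$, then the gap is at most $2g(n^2+n)$. In particular, the gap is polylogarithmic if $g$ is.*

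*Proof.* (a) Take the far pairs as terminal pairs. Then $x_v=1/l$ is feasible, so $F\le n/l$. The gap is therefore $\Omega((n/l)^\alpha)=\Omega(n^{\epsilon\alpha})$.

(b) We may assume that some terminal pair is connected, so $F\ge1$. Let $x$ be optimal; then every $x_v\le1$. Replace each $v$ by a path $Q_v$ on $\lfloor nx_v\rfloor+1$ vertices, with the old edges entering at its first vertex and leaving from its last. The new graph has $N\le nF+n\le\min\{2nF,\,n^2+n\}$ vertices.

By feasibility, every path from the start of $Q_{s_i}$ to the end of $Q_{t_i}$ has more than $n$ vertices. These pairs are thus far for $l=n$, and some set of at most $(N/n)\,g(N)\le2F\,g(n^2+n)$ vertices separates them. The vertices $v$ for which $Q_v$ meets this set form a multicut in $G$. □

Call an ordered pair $(u,w)$ of distinct vertices *linked* in a graph $D$ if $D$ has a $u$–$w$ path, and let $r(D)$ be the number of linked pairs. Counting such pairs is the idea of [6, 7], and a version with a random layer in each round is sketched in [1, Theorem 10]. The next proof keeps this idea. An extremal choice replaces the rounds, and one sum over all layers replaces the case analysis.

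**Theorem 1.2.** *For every $l$, CFP has a solution with at most $8n^2/l^2$ vertices.*

*Proof.* Choose $C\subseteq V$ minimizing $r(G-C)+l^2|C|/8$. Comparison with the empty set gives $|C|\le8n^2/l^2$.

Suppose that $D=G-C$ contains a far path of $G$, from $s$ to $t$. For $0\le i\le l$, let $L_i$ consist of the vertices $v$ with $d(s,v)=i$ that lie on an $s$–$t$ walk in $D$. A path in $D$ from $L_a$ to $L_b$ extends to such a walk, so it meets $L_i$ whenever $a<i\le b$. Thus a linked pair in $L_a\times L_b$ with $a<b$ is unlinked by deleting any one of $b-a$ layers.

An $s$–$t$ walk through $v\in L_j$ visits every lower layer before $v$ and every higher layer after $v$. So $v$ forms such a linked pair with a vertex of each other layer. Since a pair has two ends,

$$\sum_{i=0}^l\big(r(D)-r(D-L_i)\big)\;\ge\;\frac12\sum_{j=0}^l|L_j|\sum_{a=0}^l|a-j|\;>\;\frac{l^2}8\sum_{j=0}^l|L_j|,$$

where we used $\sum_a|a-j|>\big(j^2+(l-j)^2\big)/2\ge l^2/4$. Hence adding some $L_i$ to $C$ lowers the minimized quantity, a contradiction. □

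We now come to the main argument. The *greedy algorithm* for EDP finds a shortest path among all remaining paths that join unrouted pairs, routes that pair along it, and deletes its edges. It repeats this until no unrouted pair is connected.

**Theorem 1.3.** *A simple directed graph has at most $8n^3/l^3$ edge-disjoint far paths. Consequently, the greedy algorithm is a $(9n^{3/4}+1)$-approximation for EDP in simple directed graphs.*

*Proof.* Consider $\lambda$ edge-disjoint far paths, and put $h=\lceil l/2\rceil$. Call a vertex $v$ of a path with sink $t$ *early* on that path if $d(v,t)\ge h$. Along a far path, $d(\cdot,t)$ takes each of the values $h,\dots,l$. So each path has at least $l/2$ early vertices.

Suppose that $v$ is early on $p$ of the paths, and let $n_i$ be the number of vertices at distance $i$ from $v$. For $1\le i\le h$, each of these $p$ paths uses an edge from distance $i-1$ to distance $i$. As $G$ is simple, $p\le n_{i-1}n_i$, and so $2\sqrt p\le n_{i-1}+n_i$. Summing over $i$ gives $h\sqrt p\le n$, whence $p\le4n^2/l^2$. Counting early incidences both ways yields the first assertion:

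$$\lambda\cdot\frac l2\;\le\;n\cdot\frac{4n^2}{l^2}.$$

The rest is the standard accounting for the greedy algorithm, as in [2]. Suppose that it routes $m$ pairs. We may assume $m\ge1$, since otherwise no pair can be routed. Let $G'$ be the remaining graph at the first moment when no unrouted pair has a path with fewer than $l$ edges. By then at most $m(l-1)$ edges have been deleted.

In an optimal solution, at most $m(l-1)$ paths use one of these edges, and at most $m$ paths serve pairs that the algorithm routes. All its other paths are far paths of $G'$. Hence $\mathrm{OPT}\le ml+8n^3/l^3$. Taking $l=\lceil n^{3/4}\rceil$ gives $\mathrm{OPT}\le(9n^{3/4}+1)\,m$. □

## 2 An observation on edge cuts

The proof of Theorem 1.3 in [7] passes through an edge cut of size $O(n^3/l^3)$. We did not need that cut, but the proof of Theorem 1.2 also supplies it. Here and in the next section, put

$$\sigma_i=\min\{i,\,l+1-i\}\quad(1\le i\le l),\qquad S=\sum_{i=1}^l\sigma_i=\Big\lfloor\frac{(l+1)^2}{4}\Big\rfloor>\frac{l^2}4.$$

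**Theorem 2.1.** *In a simple directed graph, some set of at most $32n^3/l^3$ edges meets every far path.*

*Proof.* Choose $X\subseteq E$ minimizing $r(G-X)+l^3|X|/(32n)$, so that $|X|\le32n^3/l^3$. Suppose that a far path survives in $D=G-X$. Define the layers $L_i$ as in Theorem 1.2, and let $H\le n$ be their total size.

Deleting the edges from $L_{i-1}$ to $L_i$ unlinks every linked pair in $L_a\times L_b$ with $a<i\le b$. Each of the $H$ vertices belongs to at least $\sigma_i$ such pairs, so at least $H\sigma_i/2$ pairs are unlinked. By the choice of $X$,

$$|L_{i-1}||L_i|\ge 16nH\sigma_i/l^3\ge(4H\sigma_i/l^2)^2 .$$

Thus $|L_{i-1}|+|L_i|\ge8H\sigma_i/l^2$. Summing over $i$ gives $2H\ge8HS/l^2>2H$, a contradiction. □

## 3 Fewer edges suffice when the pairs are very far

For $l>2\sqrt n$, we can remove the logarithmic factors from the edge cut of size $O((n/l)^2\log^2(n/l))$ in [8]. The only outside result we use is the max-flow min-cut theorem for a single pair. The quadratic weights below parallel the quadratic growth of balls that Fox, Keevash and Sudakov [5] use to bound feedback arc sets.

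**Theorem 3.1.** *If $G$ is simple and $l>2\sqrt n$, then some set of at most $64n^2/l^2$ edges meets every far path.*

*Proof.* Choose $X\subseteq E$ minimizing $r(G-X)+l^2|X|/64$, so that $|X|\le64n^2/l^2$. Suppose that a far path from $s$ to $t$ survives in $D=G-X$. Call $d(s,v)$ the *level* of $v$, and let $n_a$ be the number of vertices of level $a$. For $1\le a\le l$, let $E_a$ be the set of edges of $D$ from level $a-1$ to level $a$. Give the edges of $E_a$ capacity $1/\sigma_a^2$, and all other edges of $D$ infinite capacity.

Let $(A,B)$ be a minimum $s$–$t$ cut, of capacity $\Lambda$. Let $Y$ be the set of edges of $D$ from $A$ to $B$, and let $K$ be the number of linked pairs of $D$ in $A\times B$. Deleting $Y$ unlinks all of them. To contradict the choice of $X$, it therefore suffices to show that $K>l^2|Y|/64$.

Each $E_a$ separates $s$ from $t$, so $\Lambda\sigma_a^2\le n_{a-1}n_a$ and $2\sigma_a\sqrt\Lambda\le n_{a-1}+n_a$. Summing gives $\sqrt\Lambda\le n/S<1$. Hence every edge of $Y$ lies in some $E_i$ with $\sigma_i\ge2$.

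For such an $i$, put $\alpha_i=\sum_{a<i}\sigma_a$ and $\beta_i=\sum_{b>i}\sigma_b$. Both are at least $\sigma_i(\sigma_i-1)/2\ge\sigma_i^2/4$. It follows that $\sigma_i\le\alpha_i+\beta_i$, so the larger of the two is at least $S/4$. Therefore

$$\alpha_i\beta_i>l^2\sigma_i^2/64.\tag{2}$$

Write a maximum flow as positive weights $f(P)$ on $s$–$t$ paths. It saturates $Y$ and uses no edge from $B$ to $A$. So each $P$ crosses the cut exactly once, say in $E_i$, where $i=i(P)$. We make the following choices for each $P$.

- For $1\le a<i$, choose an edge of $P$ in $E_a$ before the crossing. Let $x_a\in A$ be its head, and let $p_a>0$ be the total flow entering $x_a$ through $E_a$.
- For $i<b\le l$, choose an edge of $P$ in $E_b$ after the crossing. Let $y_b\in B$ be its tail, and let $q_b>0$ be the total flow leaving $y_b$ through $E_b$.

Since $G$ is simple, the capacities force $y_b$ to send flow to at least $\sigma_b^2q_b$ out-neighbors of level $b$. These lie in $B$, because no flow leaves $B$. Thus each $x_a$ reaches at least $\sum_{b>i}\sigma_b^2q_b$ vertices of $B$. For fixed $x\in A$, the numbers $f(P)/p_a$, taken over all $(P,a)$ with $x_a=x$, sum to at most one. Consequently

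$$K\ge\sum_Pf(P)\sum_{a<i(P)<b}\sigma_b^2\,\frac{q_b}{p_a}.$$

Symmetrically, $x_a$ receives flow from at least $\sigma_a^2p_a$ in-neighbors of level $a-1$. These lie in $A$ and reach every $y_b$. Counting linked pairs by their second vertex gives

$$K\ge\sum_Pf(P)\sum_{a<i(P)<b}\sigma_a^2\,\frac{p_a}{q_b}.$$

Average the two bounds and apply the arithmetic-geometric mean inequality to each term. By (2),

$$K\ge\sum_Pf(P)\,\alpha_{i(P)}\beta_{i(P)}>\frac{l^2}{64}\sum_Pf(P)\,\sigma_{i(P)}^2=\frac{l^2}{64}\,|Y|.$$

The last equality holds because each edge of $Y\cap E_i$ carries flow exactly $1/\sigma_i^2$. □

**Corollary 3.2.** *The greedy algorithm is an $(8n^{2/3}+1)$-approximation for EDP in simple directed graphs.*

*Proof.* Take $l=\lceil4n^{2/3}\rceil>2\sqrt n$ in the accounting that ends the proof of Theorem 1.3. By Theorem 3.1, the graph $G'$ has at most $64n^2/l^2\le4n^{2/3}$ edge-disjoint far paths. Thus $\mathrm{OPT}\le ml+4n^{2/3}\le(8n^{2/3}+1)\,m$. □
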